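# Active Measurement with Empty Units: The Limits of Weighting and Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Active measurement estimates a total count by importance sampling from a model that is retrained as labels arrive. Its combined weights are within a factor 9/8 of the best fixed weights under a power-law variance model. We show that when units can be empty, the method loses a polynomial factor that no choice of acquisition rule can recover.

Suppose counts are bounded integers, at most a small constant fraction of the units is labeled, and the model has squared error $n^{-y}$ after $n$ uniform labels, where $0<y\le1$. The minimax normalized mean squared error with $t$ labels has order $t^{-1-y}$. For active measurement with the best acquisition rule, the exponent $y$ falls to exactly $2y/(4+y)$ with the combined weights and to $y/2$ with oracle weights. It falls to $y/(2+y)$ if a single run with fixed non-decreasing weights must serve every budget. Adding one to every count and subtracting the known excess restores $y$. Finally, for every infinite model class that contains the true counts, the optimal single-run rate is $t^{-1}$, $t^{-4/3}$ or $t^{-2}$, and we characterize the three cases.

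## 1 Introduction

Hamilton et al. [1] proposed active measurement as a way to obtain unbiased scientific counts from an imperfect detector. Units are sampled in proportion to their predicted counts. Each human label both enters a Monte Carlo estimate and improves the detector. One would hope that the variance of each step then falls as fast as the detector's squared error.

Consider a photograph with one dense flock and a large background, which may hide a few small flocks. Almost every background tile is empty. Drawing an empty tile makes that step report that no birds remain, an error as large as the whole uncounted total. Drawing the background rarely is also costly: hidden flocks stay unlearned, and receive enormous importance weights when hit. The variance bounds in [1] assume counts bounded away from zero, so this conflict does not arise there. The experiments handle zero predictions with a fixed floor.

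We determine the cost of this conflict when the acquisition rule is chosen optimally. For a model with squared error $n^{-y}$ after $n$ uniform labels, the best worst-case mean squared error, divided by the squared number of units, has order $t^{-1-\gamma}$ with the following exponents.

| Procedure | $\gamma$ | Rate at $y=1$ |
|---|---|---|
| Best fixed non-decreasing weights, one run for all $t$ (Prop. 4) | $y/(2+y)$ | $t^{-4/3}$ |
| Combined weights of [1], acquisition tuned to $t$ (Prop. 3) | $2y/(4+y)$ | $t^{-7/5}$ |
| Any weights set before each draw, even by an oracle (Prop. 5) | $y/2$ | $t^{-3/2}$ |
| Any estimator and any sampling scheme (Prop. 6) | $y$ | $t^{-2}$ |

The results assume bounded integer counts and a small sampling fraction, as specified in §2. The last row is attained by an unbiased one-line modification of active measurement. At $y=1$, it reaches normalized error $\varepsilon$ with order $\varepsilon^{-1}$ labels, against $\varepsilon^{-3/2}$ for the first row. The loss already occurs for halfplanes, and Prop. 7 identifies all model classes with the rate $t^{-4/3}$. Proofs are in Appendix A.

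## 2 Active measurement with empty units

A set $\Omega$ has $N$ units with unknown counts $f(s)\in\{0,\dots,B\}$, where $B\ge1$. Write $F(S)=\sum_{s\in S}f(s)$. Let $\mathcal D_\tau$ be the set labeled before step $\tau$, with $\mathcal D_1=\emptyset$. An *acquisition rule* is any method, possibly randomized, that uses the history to choose a distribution $q_\tau$ that is positive on $\Omega\setminus\mathcal D_\tau$. Active measurement draws $s_\tau\sim q_\tau$ and forms

$$\hat F_\tau=F(\mathcal D_\tau)+\frac{f(s_\tau)}{q_\tau(s_\tau)},\qquad \hat F_{1:t}=\sum_{\tau=1}^t\bar\alpha_\tau\hat F_\tau,\qquad \bar\alpha_\tau=\frac{\alpha_\tau}{\sum_{r\le t}\alpha_r}.\tag{1}$$

For fixed $f$, let $V_\tau$ be the variance of $\hat F_\tau$ given the history. Each step is conditionally unbiased, so

$$\mathbb E\big(\hat F_{1:t}-F(\Omega)\big)^2=\mathbb E\sum_{\tau=1}^t\bar\alpha_\tau^2V_\tau .\tag{2}$$

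The identity also holds for random weights that sum to one, provided each $\bar\alpha_\tau$ is determined before $s_\tau$ is drawn.

An elementary observation shows that (1) is forced if a step must be unbiased and must never report less than the count known before it.

**Proposition 1.** *Fix a labeled set $\mathcal D$ and a distribution $q$ on the other units. Let $\psi\ge0$, and suppose $F(\mathcal D)+\psi(s,f(s))$ with $s\sim q$ is unbiased for every assignment of the remaining counts. Then $q$ is positive and $\psi(s,b)=b/q(s)$.*

**Tasks.** A *task* is a pair $(\Omega,H)$, where $H$ is a set of possible count vectors. A procedure may know $H$. Its *risk* is its largest mean squared error over $f\in H$, divided by $N^2$. The estimator (1) remains unbiased when $f\notin H$.

A *learning curve* is a non-increasing function $\delta:[0,\infty)\to(0,1]$ such that $\delta=1$ on $[0,1]$ and $x\delta(x)$ is non-decreasing. Examples, for $n\ge1$, are $n^{-y}$ with $y\in[0,1]$, and $\min(1,\eta+d/n)$ with $\eta\ge0$ and $d\ge1$. A task is *$\delta$-learnable* if some learner maps $n$ labeled iid uniform units to predictions $g\in[0,B]^\Omega$ with

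$$\mathbb E\sum_{s\in\Omega}(f(s)-g(s))^2\le B^2N\delta(n)\qquad\text{for all }n\text{ and all }f\in H.$$

The *minimax risk* of a family of procedures is the infimum of the risk over that family, on the hardest $\delta$-learnable task with $N$ units. Our upper bounds for these tasks hold when $N\ge2t$ and use the learner as a black box. The lower bounds hold when $N\ge4800t$ and use only counts 0 and 1. Constants in $\lesssim$ and $\asymp$ depend only on $B$, except in Prop. 7, where they depend on the model class.

**Floors.** The upper bounds use a deterministic schedule of floors $\lambda_\tau\in(0,1]$.

> **Algorithm 1: Floored acquisition.** Keep a stream $U_1,U_2,\dots$ of iid uniform units and a counter $n=0$. At step $\tau$:
>
> 1. Train on $U_1,\dots,U_n$ to obtain $g$, with $g=0$ if $n=0$.
> 2. Set $q_\tau\propto g+\lambda_\tau$ on the unlabeled units. Write $q_\tau=\epsilon_\tau\,\mathrm{Unif}+(1-\epsilon_\tau)q'_\tau$, where $\epsilon_\tau=\lambda_\tau/(B+1)$.
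> 3. With probability $\epsilon_\tau$, read the stream up to its next unlabeled unit, take that unit as $s_\tau$, and increase $n$ by one. Otherwise draw $s_\tau\sim q'_\tau$.

**Proposition 2.** *On a $\delta$-learnable task, Algorithm 1 satisfies, for every $f\in H$,*
$$\mathbb EV_\tau\lesssim N^2\Big(\lambda_\tau+\frac{\delta(\Lambda_\tau)}{\lambda_\tau}\Big),\qquad \Lambda_\tau=\sum_{r<\tau}\lambda_r .$$

## 3 Related work

The step estimator in (1) goes back to Des Raj [2] and underlies LURE and active testing [3, 4]. Owen and Zhou [5] proved the 9/8 bound for square root weights, and mention discarding an initial transient. Hamilton et al. [1] extended the bound to sampling without replacement. Both bounds take the sequence of variances as given. We ask which sequences an acquisition rule can produce, and optimize them jointly with the weights.

Floors are a form of defensive importance sampling [6]. Delyon and Portier [8] analyze defensive mixtures whose weight tends to zero. Lu et al. [9] and Borsos et al. [10] treat adaptive importance sampling as an exploration problem and bound its cumulative regret, which counts all steps equally. For a single draw, it is known that the best proposal under uncertainty follows the root second moment of the integrand [11]. This is the origin of the square roots below.

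Control variates are a standard safeguard in importance sampling [7], and the offset in §5 is a special case. We claim no novelty for that device. Prediction-powered active testing [12] and Pro-Active Inference [13] add prediction-based control variates to the step in (1), and Aronow and Lopatto [14] study minimax unbiased estimation of bounded totals. Our contribution is to show that the step in (1) is polynomially suboptimal however it is sampled and weighted in advance, and to find the exact exponents. We know of no earlier lower bounds of this kind.

Our classification uses a variant of the star number of Hanneke and Yang [15], close to its centered version [16]. Rate classifications are known for apple tasting [17], and Devale et al. [18] classify self-directed apple tasting using the star number centered at zero. Those problems count mistakes. Here the cost of a missed unit depends on its sampling probability, and an empty draw is costly only if a substantial count lies elsewhere. The Ramsey argument in §A.7 follows Li et al. [19] and Hanneke [16].

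## 4 Limits of weighting schemes

**Non-decreasing weights.** With $w_\tau=1/((N-\tau)(N-\tau+1))$, the fixed schemes in [1] are $\alpha^{\rm SQRT}_\tau=\sqrt\tau$, $\alpha_\tau^{\rm LURE}=w_\tau$ and $\alpha_\tau^{\rm COMB}=w_\tau\sqrt\tau$. All are non-decreasing. One formula gives the minimax risk of every such scheme.

**Proposition 3.** *Let $\delta$ be a learning curve and $N\ge4800t$. Fix weights $0\le\bar\alpha_1\le\dots\le\bar\alpha_t$ that sum to one, and put $S(n)=\sum_{\tau\le n}\bar\alpha_\tau^2$. Over all acquisition rules, the minimax risk of $\hat F_{1:t}$ is*
$$\asymp\ \min_{1\le n\le t}\Big\{S(n)+\sqrt{\delta(n)}\,S(t)\Big\}.$$

The first term pays for exploring during $n$ steps. The second pays for what is still unlearned afterwards.

Take $\delta(n)=n^{-y}$, and note that $w_\tau\asymp N^{-2}$ for $\tau\le N/2$. LURE weights have $S(n)\asymp n/t^2$, so $n\asymp t^{2/(2+y)}$ is optimal and the rate is $t^{-1-y/(2+y)}$. SQRT and COMB weights have $S(n)\asymp n^2/t^3$, so $n\asymp t^{4/(4+y)}$ is optimal and the rate is $t^{-1-2y/(4+y)}$. Hamilton et al. suggest more balanced early sampling as future work. Prop. 3 says how long it should last and how much it can gain.

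**One run for every budget.** The exploration length above depends on $t$, but active measurement reports an estimate after every label. Call a sequence $r(t)$ an *anytime guarantee* for a family of tasks if each task admits one acquisition rule and one fixed, positive, non-decreasing weight sequence whose risk is at most $r(t)$ for all $t\le N/2$.

**Proposition 4.** *Let $\delta(n)=n^{-y}$ with $y\in[0,1]$, and let $\gamma=y/(2+y)$. For $\delta$-learnable tasks, COMB weights with floors $\lambda_\tau=\tau^{-\gamma}$ give an anytime guarantee $O(t^{-1-\gamma})$. No anytime guarantee is $o(t^{-1-\gamma})$.*

**Oracle weights.** Without monotonicity, exploratory steps can be left out of the estimate.

**Proposition 5.** *Let $\delta$ be a learning curve and $N\ge4800t$. Allow each $\bar\alpha_\tau$ to depend on $f$ and on the history before $s_\tau$ is drawn, subject to $\sum_{\tau\le t}\bar\alpha_\tau=1$. Over all such weights and all acquisition rules, the minimax risk is $\asymp\sqrt{\delta(t)}/t$. A single run attains this order for all $t\le N/2$, with weight one on the first step and the even steps, and weight zero on the rest.*

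For $y>0$, omitting half of the steps is therefore polynomially better than every fixed scheme in [1]. This is consistent with the 9/8 bound, because the variances in that run alternate and do not follow a power law. The lower bound applies in particular to weighting by the true inverse variances, which is the benchmark $\mathrm{Var}_{\rm opt}$ of [1].

## 5 Offsets and model classes

**The optimal rate.** The loss disappears if the floor is added to the labels as well as the predictions. Run Algorithm 1 with $\lambda_\tau=1$ and use the unbiased steps

$$\hat F^+_\tau=F(\mathcal D_\tau)+\frac{f(s_\tau)+1}{q_\tau(s_\tau)}-|\Omega\setminus\mathcal D_\tau|.$$

**Proposition 6.** *Let $\delta$ be a learning curve and $N\ge4800t$. Over all procedures that label at most $t$ units, including adaptive and biased ones, the minimax risk is $\asymp\delta(t)/t$. The steps $\hat F_\tau^+$ with COMB weights attain this order for all $t\le N/2$ in one run. If all counts in $H$ are positive, the unmodified steps with $q_\tau\propto\max(g,1)$ satisfy the same upper bound.*

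The last statement shows that empty units cause the whole gap. The gap also affects a model that stops improving. For $\delta(n)=\min(1,\eta+1/n)$ with $0<\eta\le1$ and $t\ge1/\eta$, oracle weights give $\sqrt\eta/t$ while the offset gives $\eta/t$. As Prop. 1 requires, an offset step can fall below $F(\mathcal D_\tau)$.

**Which model classes suffer?** Let $\mathcal C$ be a class of functions from a feature space to $\{0,\dots,B\}$. A *$\mathcal C$-task* assigns a known feature $x_s$ to each unit, with repeats allowed, and takes $H=\{s\mapsto h(x_s):h\in\mathcal C\}$.

The *Natarajan dimension* of $\mathcal C$ is the largest number of points that can each be given two distinct values so that every selection of these values is realized in $\mathcal C$. An *anchored star* of size $k$ consists of points $x_0,\dots,x_k$ and functions $h_1,\dots,h_k\in\mathcal C$ with

$$h_i(x_0)>0,\qquad h_i(x_j)>0\iff i=j\qquad(1\le i,j\le k).$$

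The anchor $x_0$ plays the role of the known flock. The other points are places where a second flock can hide.

**Proposition 7.** *Let $\mathcal C$ be infinite, and define*

$$\rho(t)=\begin{cases}t^{-1}&\text{if the Natarajan dimension is infinite,}\\ t^{-4/3}&\text{if it is finite and anchored stars of every size exist,}\\ t^{-2}&\text{otherwise.}\end{cases}$$

*The $\mathcal C$-tasks have an anytime guarantee $O(\rho(t))$ with COMB weights, and none that is $o(\rho(t))$. In the second case, all four rates in the last column of the table in §1 are tight over $\mathcal C$-tasks.*

Indicators of intervals have no anchored star of size three, so their rate is $t^{-2}$. Unions of two intervals have rate $t^{-4/3}$. So do halfplanes: take $x_0=(0,k^2)$, $x_j=(j,-j^2)$ and $h_i(z)=\mathbb 1[z_2\ge i^2-2iz_1]$.

## 6 Conclusions, Limitations, Future Work

When units can be empty, the best worst-case error of active measurement scales with the square root of the model's squared error. Non-decreasing weights can lose more. A constant offset achieves the optimal order among all procedures.

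These are worst-case results, and the hard task depends on the budget. The constants are not optimized, and we have not measured the gap on real images. We do not treat budgets close to $N$. Prop. 5 does not cover weights computed from later samples, such as the biased INV scheme of [1]; for those we have only the lower bound of Prop. 6. Sharp constants and the rate of INV weighting remain open.

## A Proofs of the theoretical results

At a given step, write $q=q_\tau$ and $R=F(\Omega\setminus\mathcal D_\tau)$. Then $V_\tau=\sum_s(f(s)-Rq(s))^2/q(s)$, with the sum over unlabeled units. We use two inequalities throughout.

If $q=\tilde g/\tilde G$ for positive scores $\tilde g$ with total $\tilde G$, then $f/q=\tilde G+(f-\tilde g)/q$. Hence

$$V_\tau\le\tilde G\sum_s\frac{(f(s)-\tilde g(s))^2}{\tilde g(s)}.\tag{3}$$

For any collection of disjoint nonempty sets $J$ of unlabeled units, Cauchy–Schwarz gives

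$$V_\tau\ge\sum_J\Big(R^2q(J)+\frac{F(J)^2}{q(J)}-2RF(J)\Big).\tag{4}$$

### A.1 Proof of Proposition 1

If all remaining counts are zero, unbiasedness and $\psi\ge0$ give $q(s)\psi(s,0)=0$ for every $s$. If the only nonzero remaining count is $f(s)=b$, unbiasedness then gives $q(s)\psi(s,b)=b$. ∎

### A.2 Proof of Proposition 2

The scores lie in $[\lambda_\tau,B+1]$, so $q'_\tau$ is a distribution. The next unlabeled unit of the stream is uniform on the unlabeled units, so $s_\tau\sim q_\tau$. At least $n$ stream entries have been read and all of them are labeled, so line 1 is well defined.

The counter $n_\tau$ at step $\tau$ is a sum of independent Bernoulli variables. It is independent of the stream and has mean $\nu=\Lambda_\tau/(B+1)$. Thus

$$\mathbb E\frac1{n_\tau+1}=\int_0^1\mathbb E\,x^{n_\tau}\,dx\le\int_0^1e^{-\nu(1-x)}dx\le\min(1,1/\nu).\tag{5}$$

The conditions on $\delta$ imply $\delta(n)\le\delta(\nu)(1+2\nu/(n+1))$ for every integer $n\ge0$. Therefore $\mathbb E\delta(n_\tau)\le3\delta(\nu)\le3(B+1)\delta(\Lambda_\tau)$, and

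$$\mathbb E\sum_s(f(s)-g(s))^2\lesssim N\delta(\Lambda_\tau).\tag{6}$$

Now apply (3), using $\tilde G\le(B+1)N$ and $(f-g-\lambda_\tau)^2/(g+\lambda_\tau)\le2(f-g)^2/\lambda_\tau+2\lambda_\tau$. ∎

### A.3 Proof of Proposition 3

**The block task.** Let $1\le d\le n\le t$, $k=1200n$ and $N\ge4800t$. Form $k$ disjoint *blocks* of $m=\lfloor N/(4k)\rfloor\ge N/(8k)$ units. The other units, at least $3N/4$ of them, form the *bulk* and have count $a\ge1$. Each block is either empty or *occupied*, in which case all its units have count $b\ge1$. The set $H$ consists of all vectors with at most $d$ occupied blocks. In the first $t$ steps, the bulk ensures $R\ge N/4$.

For a learning curve $\delta$, take $a=b=1$ and $d=\lfloor n\delta(n)\rfloor\ge n\delta(n)/2$. This task is $\delta$-learnable. Predict 1 on the bulk and on blocks seen to be occupied, and 0 elsewhere. With $p=m/N$, the expected error fraction after $j\ge1$ labels is at most $dp(1-p)^j\le d\min(p,1/j)$. For $j\le n$ this is at most $\delta(n)\le\delta(j)$. For $j\ge n$ it is at most $n\delta(n)/j\le\delta(j)$.

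**Blind steps.** Choose exactly $d$ occupied blocks uniformly at random. Expectations in the lower bounds include this choice. A block is *touched* once one of its units is labeled. Before a step, let $K$ blocks be untouched, and let $d'$ of those be occupied. The history determines $K$, $d'$ and $R$. Given the history, the untouched occupied blocks form a uniform $d'$-subset of the untouched blocks.

Let $z=bm$, and let $q_i$ be the probability that $q$ assigns to block $i$. By (4),

$$V_\tau\ge R^2\sum_{i\text{ untouched}}q_i+\sum_{i\text{ untouched, occupied}}\frac{z^2}{q_i}-2Rzd'.\tag{7}$$

Call the step *blind* if $K\ge k-2n$ and $d'\ge d/2$. A blind step has $K\ge k/2$, $d'/K\le1/600$ and

$$Rz\sqrt{d'K}\ \ge\ \Gamma:=\frac{N^2}{64}\sqrt{d/k}.$$

Each untouched block is occupied with conditional probability $d'/K$. Averaging (7) and applying the AM–GM inequality to each block gives, at a blind step,

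$$\mathbb E[V_\tau\mid\text{history}]\ge2Rz\big(\sqrt{d'K}-d'\big)\ge\Gamma.\tag{8}$$

List the blocks in the order in which they are touched, followed by the untouched ones in index order. Each position in this list is occupied with probability $d/k$. Let $E$ be the event that at most $d/2$ of the first $2n$ positions are occupied. By Markov's inequality, $\mathbb P(E^c)\le4n/k=1/300$.

**Lemma 1.** *For any acquisition rule and any constants $0\le\beta_1\le\dots\le\beta_t$,*
$$\mathbb E\sum_{\tau\le t}\beta_\tau V_\tau\ge\frac13\min\Big\{\frac{N^2}{16}\sum_{\tau\le n}\beta_\tau,\ \ \Gamma\sum_{\tau\le t}\beta_\tau\Big\}.$$

*Proof.* Call the left side $Q$. An empty draw has squared error $R^2\ge N^2/16$. This fact and (8) each give a lower bound on $Q$. Adding them,

$$2Q\ge\mathbb E\sum_{\tau\le t}\beta_\tau\Big(\frac{N^2}{16}\mathbb 1[f(s_\tau)=0]+\Gamma\,\mathbb 1[\tau\text{ is blind}]\Big).$$

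Suppose $E$ occurs. If at least $2n$ blocks are touched, then at least $2n-d/2\ge n$ draws are empty. Otherwise every step is blind. In either case the sum inside the expectation is at least the stated minimum. Finally, $\mathbb P(E)\ge2/3$. ∎

**Lower bound.** Take $\beta_\tau=\bar\alpha_\tau^2$ and note that $\Gamma\gtrsim N^2\sqrt{\delta(n)}$. For every $n\le t$, the minimax risk is then $\gtrsim\min\{S(n),\sqrt{\delta(n)}S(t)\}$.

Let $n_*$ be the least $n\ge1$ with $S(n)\ge\sqrt{\delta(n)}S(t)$. It exists because $n=t$ qualifies. The minimax risk is $\gtrsim\sqrt{\delta(n_*)}S(t)$. If $n_*=1$, the minimum in the proposition is at most $2S(t)=2\sqrt{\delta(n_*)}S(t)$. Otherwise, evaluating at $n_*-1$ bounds it by $2\sqrt{\delta(n_*-1)}S(t)\le2\sqrt{2\delta(n_*)}S(t)$.

**Upper bound.** Use $\lambda_\tau=1$ for $\tau\le n$ and $\lambda_\tau=\sqrt{\delta(n)}$ afterwards. By Prop. 2, $\mathbb EV_\tau\lesssim N^2$ in the first phase and $\mathbb EV_\tau\lesssim N^2\sqrt{\delta(n)}$ in the second. Apply (2). ∎

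### A.4 Proof of Proposition 4

**Upper bound.** For $\tau\ge2$ we have $\Lambda_\tau\ge\tau^{1-\gamma}/2$. Since $y(1-\gamma)=2\gamma$, Prop. 2 gives $\mathbb EV_\tau\lesssim N^2\tau^{-\gamma}$ for all $\tau$. COMB weights have $\bar\alpha_\tau^2\asymp\tau/t^3$, so (2) gives the bound.

**Lower bound.** We first show that non-decreasing weights cannot hide large variances at all budgets.

**Lemma 2.** *If a run with fixed positive non-decreasing weights has risk at most $r(t)$ for all $t\le T=2^L$, then for every $f\in H$,*
$$\sum_{\tau\le T}\mathbb EV_\tau\le16N^2\sum_{l=0}^L4^l\max_{2^{l-1}<u\le2^l}r(u).$$

*Proof.* Fix $t=2^l$ and let $r^*$ be the corresponding maximum. For each integer $j$, let $I_j=\{\tau\le t:2^j\le\alpha_\tau<2^{j+1}\}$ and $M_j=\sum_{i\le j}2^{i-j}|I_i|$. Then $\sum_jM_j=2t$.

Suppose $I_j$ meets $(t/2,t]$. Its last element $u$ lies in that range, and $\sum_{\tau\le u}\alpha_\tau\le2^{j+1}M_j$. Applying (2) at budget $u$ gives
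$$4^j\sum_{\tau\in I_j}\mathbb EV_\tau\le N^2r^*\,4^{j+1}M_j^2 .$$
Divide by $4^j$ and sum over these $j$. This bounds $\sum_{t/2<\tau\le t}\mathbb EV_\tau$ by $4N^2r^*(2t)^2$. Now sum over $l$. ∎

Suppose $r(t)=o(t^{-1-\gamma})$ is an anytime guarantee. For $T=2^L$, use the block task with $N=4800T$ and $n=\lceil T^{1-\gamma}\rceil$. Lemma 2 gives $\sum_{\tau\le T}\mathbb EV_\tau=o(N^2T^{1-\gamma})$. Lemma 1 with $\beta_\tau=1$ gives
$$\sum_{\tau\le T}\mathbb EV_\tau\gtrsim N^2\min(n,Tn^{-y/2})\gtrsim N^2T^{1-\gamma},$$
a contradiction for large $L$. ∎

### A.5 Proof of Proposition 5

**Upper bound.** Use $\lambda_\tau=1$ at odd steps and $\lambda_\tau=\sqrt{\delta(\tau)}$ at even steps. At even steps $\Lambda_\tau\ge\tau/2$. By Prop. 2, each step with positive weight has $\mathbb EV_\tau\lesssim N^2\sqrt{\delta(\tau)}\le N^2\sqrt{t\delta(t)/\tau}$. The unnormalized weights sum to at least $t/2$, so (2) gives risk $\lesssim\sqrt{\delta(t)}/t$.

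**Lower bound.** An oracle could exploit a single step with small variance, so we need the lower tail of $V_\tau$. Use the block task with $n=t$. On $E$, all $t$ steps are blind.

Condition on a history at which the step is blind. Put $\mu=z/R$ and let $u\ge\mu d'$. If $V_\tau\le uR^2$, then (7) gives

$$\sum_{i\text{ untouched}}q_i\le3u\qquad\text{and}\qquad\sum_{i\text{ untouched, occupied}}\frac{\mu^2}{q_i}\le3u.$$

The first condition depends only on the history. We may assume it holds, since otherwise the event has probability zero. Let $L_u$ be the set of untouched blocks with $q_i\ge\mu^2d'/(6u)$. This set is determined by the history, and $|L_u|\le18u^2/(\mu^2d')$. The second condition forces at least half of the $d'$ occupied blocks into $L_u$. By Markov's inequality,

$$\mathbb P(V_\tau\le uR^2\mid\text{history})\le\frac{2|L_u|}{K}\le\frac{36u^2}{\mu^2d'K}.\tag{9}$$

Call a blind step *lucky* if $V_\tau\le\mu d'R^2$. At $u=\mu d'$ we have $|L_u|\le18d'$. Let $j=\lceil d'/2\rceil$. A union bound shows that the step is lucky with conditional probability at most

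$$\binom{d'}{j}\Big(\frac{18d'}K\Big)^j\le\Big(\frac{72d'}{K}\Big)^j\le\frac{72d'}{K}\,2^{1-j}\le\frac{144}K\le\frac{288}{k}.$$

Here we used $72d'/K\le1/2$ and $d'\le2j\le2^j$. For the remaining outcomes, integrating (9) gives

$$\mathbb E\Big[\frac{\mathbb 1[\text{not lucky}]}{V_\tau}\,\Big|\,\text{history}\Big]\le\frac1{R^2}\int_0^\infty\min\Big(1,\frac{36}{x^2\mu^2d'K}\Big)dx=\frac{12}{Rz\sqrt{d'K}}\le\frac{12}\Gamma.$$

The probability that $E$ fails or some step is lucky is at most $292t/k<1/4$. By Markov's inequality, the sum of $1/V_\tau$ over blind steps that are not lucky exceeds $48t/\Gamma$ with probability at most $1/4$. Hence $\sum_{\tau\le t}1/V_\tau\le48t/\Gamma$ with probability at least $1/2$.

On that event, Cauchy–Schwarz gives $\sum_\tau\bar\alpha_\tau^2V_\tau\ge\Gamma/(48t)$ for all weights that sum to one. By (2), the mean squared error averaged over $f$ is at least $\Gamma/(96t)\gtrsim N^2\sqrt{\delta(t)}/t$. ∎

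### A.6 Proof of Proposition 6

**Upper bound.** Apply (3) to the counts $f+1$ and scores $g+1$, and then (6) with $\Lambda_\tau=\tau-1$. This gives $\mathrm{Var}[\hat F_\tau^+]\lesssim N^2\delta(\tau)$. With COMB weights the risk is $\lesssim t^{-3}\sum_{\tau\le t}\tau\delta(\tau)\le\delta(t)/t$.

If $f\ge1$, the scores $\max(g,1)$ lie in $[1,B]$ and are at least as close to $f$ as $g$ is. The same argument then applies to the unmodified steps.

**Lower bound.** Apply the following lemma to the block task with $n=t$, where $d\ge t\delta(t)/2$ and $m\ge N/(9600t)$.

**Lemma 3.** *Let $1\le d\le t$, and fix $9t$ disjoint blocks of size $m$, a vector $f_0$ and a nonzero integer $\Delta$. Suppose $H$ contains every vector obtained from $f_0$ by adding $\Delta$ on at most $d$ of these blocks. Then every procedure with at most $t$ labels has mean squared error at least $dm^2/18$ for some $f\in H$.*

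*Proof.* Form $d$ disjoint groups of $\ell=\lceil8t/d\rceil$ blocks. Independently in each group, with probability $1/2$, change one uniformly chosen block. The groups remain independent given the transcript.

At most $2t/\ell\le d/4$ groups have more than half of their blocks touched. In expectation, at least $d/2$ groups reveal no change. So in expectation at least $d/4$ groups reveal no change and have a touched fraction $\phi\le1/2$. Each of these contains a change with posterior probability $(1-\phi)/(2-\phi)\in[1/3,1/2]$. It therefore contributes at least $2m^2/9$ to the posterior variance of $F(\Omega)$. The expected posterior variance is a lower bound on the average mean squared error. ∎

### A.7 Proof of Proposition 7

**Infinite dimension.** Uniform sampling with COMB weights has risk $O(1/t)$. By pigeonhole, there are $9t$ points and a single pair of distinct values such that every selection is realized. Place one unit at each point. Lemma 3 with $d=t$ gives risk $\gtrsim1/t$.

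**A learner for finite dimension.** A class of Natarajan dimension $D$ has at most $(j(B+1)^2)^D$ restrictions to $j$ points [20]. Hence each binary class $\{\mathbb 1[h\ge i]:h\in\mathcal C\}$, $1\le i\le B$, has a finite VC dimension $d_i$. For any distribution and any target in such a class, the one-inclusion predictor has expected error at most $d_i/(n+1)$ after $n$ iid labels [21]. Summing these $B$ predictors shows that every $\mathcal C$-task is learnable with $\delta(n)=\min(1,(1+\sum_id_i)/n)$. All upper bounds for $y=1$ therefore apply.

**Anchored stars of every size.** By pigeonhole, there is an anchored star of size $k+1$ in which all pairs $(h_i(x_0),h_i(x_i))$ equal one pair $(a,b)$. Give the bulk the feature $x_0$, and give block $i$ the feature $x_i$ for $i\le k$. This $\mathcal C$-task contains the block task with $d=1$, with $h_{k+1}$ leaving every block empty. The lower bounds in §§A.3–A.6 for $\delta(n)=1/n$ use only $d=1$, and they hold for all $a,b\ge1$. This settles the second case.

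**Bounded anchored stars: upper bound.** Let $\sigma$ bound the size of an anchored star. Let $W_\tau$ be the set of unlabeled units that are nonempty under some member of $H$ consistent with the labels so far. Use scores $\max(g,1)$ on $W_\tau$ and $1/N$ on the other unlabeled units.

If $W_\tau\neq\emptyset$, then $q_\tau\ge\mathrm{Unif}(W_\tau)/(B+1)$. Run Algorithm 1 with this uniform component and $\epsilon_\tau=1/(B+1)$, reading the stream up to its next unit in $W_\tau$. Skipped entries are labeled or certainly empty, so their labels are known. If $W_\tau=\emptyset$, all labels are known; on a successful coin we read one entry, increase the counter and draw from $q_\tau$. In both cases $n_\tau$ is binomial and independent of the stream, and every consistent member of $H$ agrees with $f$ on $U_1,\dots,U_{n_\tau}$.

Condition on $n_\tau=n$. Let $p$ be the fraction of nonempty units, and let $A$ be the event that one of $U_1,\dots,U_n$ is nonempty. Nonempty units have scores at least 1 and $\tilde G\le BN$, so $V_\tau\le\tilde G\sum_sf(s)^2/\tilde g(s)\le B^3N^2p$. Thus

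$$\mathbb E[V_\tau\mathbb 1_{A^c}]\le B^3N^2p(1-p)^n\le B^3N^2/(n+1).$$

Let $Z$ count the empty units that are nonempty under some member of $H$ agreeing with $f$ on $U_1,\dots,U_n$. By (3),

$$V_\tau\le BN\Big(\sum_s(f(s)-g(s))^2+BZ+1\Big).$$

Among $U_1,\dots,U_{n+1}$, call position $i$ *doubtful* if $U_i$ is empty, some other position is nonempty, and some member of $H$ is positive at $U_i$ while agreeing with $f$ at all other positions. The doubtful positions form an anchored star, with any nonempty position as the anchor. There are therefore at most $\sigma$ of them. By exchangeability,

$$\mathbb E[Z\mathbb 1_A]/N=\mathbb P(\text{position }n+1\text{ is doubtful})\le\sigma/(n+1).$$

These bounds, the learner above and (5) give $\mathbb EV_\tau\lesssim N^2/\tau$. COMB weights then have risk $O(t^{-2})$.

**No infinite class has an anytime guarantee $r(t)=o(t^{-2})$.** Start with $\mathcal C_0=\mathcal C$. Choose a point $x_i$ at which the members of $\mathcal C_{i-1}$ disagree, and a value $a_i$ taken there by infinitely many of them. Let $\mathcal C_i$ consist of those members, and pick $h_i\in\mathcal C_{i-1}\setminus\mathcal C_i$. By pigeonhole and the infinite Ramsey theorem, we can pass to a subsequence on which

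$$h_i(x_j)=a\ \ (j<i),\qquad h_i(x_i)=b\ne a,\qquad h_i(x_j)=a'\ \ (j>i).$$

If $a'=a$, Lemma 3 with $d=1$ gives risk $\gtrsim t^{-2}$, and we are done.

If $a'\neq a$, the functions $h_{2i+1}$ are thresholds on the points $x_{2j}$. Take $T=2^L$ and $N=8T$, and give unit $s$ the feature $x_{2s}$. Let $f(s)=a$ for $s\le\theta$ and $f(s)=a'$ otherwise, with $\theta$ uniform on $\{3T+1,\dots,5T\}$. One of $a,a'$ is positive, so $R\ge N/4$ in the first $T$ steps.

Let $J_\tau$ be the set of units whose labels are undetermined under this prior before step $\tau$. The posterior of $\theta$ is uniform on $|J_\tau|+1$ consecutive values, so the posterior variance of $F(\Omega)$ is at least $|J_\tau|^2/12$. Hence $\mathbb E|J_{t+1}|\le N\sqrt{12\,r(t)}$. By (4),

$$q_\tau(J_\tau)\le\frac{2F(J_\tau)}R+\frac{V_\tau}{R^2}\le\frac{8B|J_\tau|}N+\frac{16V_\tau}{N^2}.$$

Since $r(t)=o(t^{-2})$, these two bounds and Lemma 2 give $\sum_{\tau\le T}\mathbb P(s_\tau\in J_\tau)=o(\log T)$.

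A label carries at most one bit about $\theta$, and none unless $s_\tau\in J_\tau$. The transcript therefore carries $o(\log T)$ bits about $\theta$. However, the prior entropy is $\log_2(2T)$, and by Jensen's inequality the expected posterior entropy is at most $\log_2(1+N\sqrt{12\,r(T)})=o(1)$. This is a contradiction for large $T$. ∎
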